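# A short proof and a correction of the Futschik–Pflug theorem on the allocation of simulation experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Futschik and Pflug (1996) distribute simulation runs among $k$ alternatives by a one-step rule. Their main theorem states that, almost surely, the sampling proportions asymptotically maximize a regularized large deviation rate. The proof takes for granted that every alternative is sampled infinitely often. We give a short proof of a statement that needs neither this assumption nor any smoothness of the objective. For i.i.d. observations with finite positive variances, the regularized rate converges almost surely to its maximum over the allocations supported on the alternatives sampled infinitely often. This gives the original conclusion on almost every path on which it is true, and with probability one if sparse forced observations are added. A correction is unavoidable: for normal errors, a unique best alternative and initial samples of size at least two, the unmodified rule misses the maximum with positive probability exactly when $k\ge3$.

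**Key words:** Ranking and Selection, Simulation, Frank–Wolfe Algorithm, Large Deviations.

## 1 Introduction

Consider a set $S=\{1,\dots,k\}$ of $k\ge 2$ alternatives, among which the one with the smallest expected outcome is sought. Simulating alternative $j$ produces a stream of i.i.d. observations with mean $F_j$ and variance $\sigma_j^2\in(0,\infty)$. The streams are independent, and $F^*=\min_jF_j$ is attained at a single index $i^*$.

Let $\hat F_j$ be the mean of $m_j\ge1$ observations, where $\sum_j m_j=n$. One reports the index $\hat X$ of the smallest $\hat F_j$, or a confidence set $\hat S$ containing $\hat X$. If reporting $i\ne i^*$ costs $\kappa_i>0$, the expected costs are

$$u_1^{(n)}=\sum_{i\ne i^*}\kappa_i\,\mathbf P\{\hat X=i\},\qquad u_2^{(n)}=\sum_{i\ne i^*}\kappa_i\,\mathbf P\{i\in\hat S\}.$$

For normal errors, Futschik and Pflug (1996) express the decay of these costs through a function $\gamma$ on the simplex $\mathcal S$ of sampling proportions. They replace $\gamma$ by a regularization $\gamma^\epsilon$ and choose each new observation by a Frank–Wolfe step with estimated parameters. Their main result, Theorem 2, asserts that the proportions $\alpha^{(s)}$ after $s$ observations almost surely satisfy

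$$\lim_{s\to\infty}\gamma^\epsilon(\alpha^{(s)})=\max_{\alpha\in\mathcal S}\gamma^\epsilon(\alpha).\tag{1}$$

We refer throughout to the working paper; we have not seen the journal version of 1997.

Their proof applies the law of large numbers to all the estimates, which presupposes that no alternative is abandoned. We prove (1) under this tacit hypothesis, and we determine the limit without it (Theorem 2 below). The unrestricted assertion cannot be proved. For normal errors and initial samples of size at least two, it is false whenever $k\ge3$ (Proposition 1).

The original argument combines the mean value theorem, a second order remainder, an optimality gap function and a threshold recursion. Shorter analyses of the method of Frank and Wolfe (1956) are now standard. Xu (2017, Theorem 3.3) needs only a uniformly continuous gradient. Berthet and Perchet (2017) treat estimated gradients of smooth objectives. However, the gradient of $\gamma^\epsilon$ need not extend continuously to the boundary of $\mathcal S$ (Remark 1). The usual response to such singularities is to modify the rule so that the distance to the boundary is controlled, as in Berthet and Perchet (2017) and Wang, Tzeng and Proutiere (2021).

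Our proof needs none of this. It uses one telescoping inequality and the fact that each count $m_j$ changes by a factor tending to one, whether or not it tends to infinity. The inequality is known: it is the deterministic case of Cutkosky (2019, Theorem 1), and related ideas appear in Nesterov and Shikhman (2015) and Abernethy and Wang (2017). What we add is the use of the count ratios in place of smoothness, and the device of working with the limit of the estimates, correct or not. The complete proof consists of Lemma 2, Lemma 3 (i)–(iii) and the proof of Theorem 2. We also give short proofs of Lemma 1 and Theorem 1 of Futschik and Pflug.

That plug-in rules can abandon an alternative, and that forced sampling prevents this, is familiar from Garivier and Kaufmann (2016). The event used in Proposition 1 resembles those by which Wu and Zhou (2018) freeze alternatives through bad initial variance estimates.

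## 2 The rate of the expected costs

For $i\in S$ and $t\in\mathbf R$, let $c_i(t)\in\mathbf R^k$ have the components

$$c_{ii}(t)=\frac{(t-F_i)^2}{\sigma_i^2},\qquad c_{ij}(t)=\frac{(t-F_j)_+^2}{\sigma_j^2}\quad(j\ne i),$$

and put

$$\gamma_i(\alpha)=\min_t\,\langle c_i(t),\alpha\rangle,\qquad \gamma(\alpha)=\min_{i\ne i^*}\gamma_i(\alpha).\tag{2}$$

Futschik and Pflug define $\gamma_i(\alpha)$ as the minimum of $\sum_j\alpha_j(x_j-F_j)^2/\sigma_j^2$ over all $x$ with $x_i=\min_jx_j$. The definitions agree, because for $x_i=t$ a best choice of the other coordinates is $x_j=\max(F_j,t)$. The elementary properties of (2) are proved in Lemma 3 of the Appendix.

The following lemma explains why one maximizes $\gamma$. It is not needed for the convergence proof.

**Lemma 1** *Let the observations be normal, and let the $m_j$ be deterministic with $m_j/n\to\alpha_j$. Then $-\frac2n\log u_1^{(n)}\to\gamma(\alpha)$. The same holds for $u_2^{(n)}$ if some $\alpha_j=0$, or if there are constants $0\le a_n\to0$ such that $i\in\hat S$ implies*

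$$\hat F_i\le\min_j\hat F_j+a_n.\tag{3}$$

**Proof.** Fix $i\ne i^*$ and a minimizer $t\le F_i$ in (2). The normal distribution function satisfies $-\frac2n\log(1-\Phi(x_n))\to x_+^2$ whenever $x_n/\sqrt n\to x$. Therefore

$$\mathbf P\{i\in\hat S\}\ge\mathbf P\{\hat X=i\}\ge\mathbf P\{\hat F_i<t\}\prod_{j\ne i}\mathbf P\{\hat F_j>t\}=e^{-n\gamma_i(\alpha)/2+o(n)}.$$

Conversely, (3) gives $c_{ij}(\hat F_i)^{1/2}\le(|\hat F_j-F_j|+a_n)/\sigma_j$ for all $j$. By the triangle inequality,

$$\gamma_i(m/n)^{1/2}\le (Q/n)^{1/2}+\frac{a_n}{\min_j\sigma_j},\qquad Q=\sum_j\frac{m_j(\hat F_j-F_j)^2}{\sigma_j^2}.$$

Since $Q$ is $\chi^2_k$ distributed and $\gamma_i$ is continuous, (3) has probability at most $e^{-n\gamma_i(\alpha)/2+o(n)}$. The choice $a_n=0$ covers the event $\hat X=i$. Summing over $i\ne i^*$ gives the claimed rates. If some $\alpha_j=0$, then $\gamma(\alpha)=0$ and the boundedness of $u_2^{(n)}$ replaces the upper estimate. □

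## 3 The regularized problem

The following definitions apply to any parameter $\theta=(F_j,\sigma_j)_{j\in S}$ with positive $\sigma_j$, even if some means are tied. We display $\theta$ as a second argument when it is not the true parameter.

If all $\alpha_j>0$, then by Lemma 3 (ii) the minimizer in (2) is

$$t_i=\min_{J\subseteq S,\ J\ni i}\ \frac{\sum_{j\in J}w_jF_j}{\sum_{j\in J}w_j},\qquad w_j=\frac{\alpha_j}{\sigma_j^2}.\tag{4}$$

Fix $\epsilon>0$ and set

$$Z(\alpha)=\sum_{i\in S}e^{-\gamma_i(\alpha)/\epsilon}-1,\qquad \gamma^\epsilon(\alpha)=-\epsilon\log Z(\alpha),\qquad G(\alpha)=\sum_{i\in S}\frac{e^{-\gamma_i(\alpha)/\epsilon}}{Z(\alpha)}\,c_i(t_i).\tag{5}$$

Here $Z$ and $\gamma^\epsilon$ are defined on all of $\mathcal S$, and $G$ for positive $\alpha$. An index $b$ of smallest mean has $t_b=F_b$, $c_b(t_b)=0$ and $\gamma_b\equiv0$. Thus $Z=\sum_{i\ne b}e^{-\gamma_i/\epsilon}$, and $G$ is a convex combination of the $c_i(t_i)$ with $i\ne b$. So $\gamma^\epsilon$ and $G$ are the objective and the gradient of Futschik and Pflug, written without naming the best alternative.

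Let $e_j$ be the $j$-th unit vector. A vector $g$ is a *supergradient* of $f$ at $\alpha$ if $f(\beta)\le f(\alpha)+\langle g,\beta-\alpha\rangle$ for all $\beta\in\mathcal S$. The next lemma takes the supergradient at the point reached *after* the step, which is why no remainder term arises.

**Lemma 2** *Let $f$ be continuous on $\mathcal S$ with maximum $f^*$, and let $\alpha^{(s)}\in\mathcal S$ satisfy*

$$(s+1)\alpha^{(s+1)}=s\alpha^{(s)}+e_{l_s}\qquad(s\ge s_0).$$

*Let $g_s$ be a supergradient of $f$ at $\alpha^{(s+1)}$, and put $\delta_s=\max_jg_{s,j}-g_{s,l_s}$. If $\sum_{r=s_0}^s\delta_r=o(s)$, then $f(\alpha^{(s)})\to f^*$.*

**Proof.** The affine function $L(\beta)=f(\alpha^{(s+1)})+\langle g_s,\beta-\alpha^{(s+1)}\rangle$ majorizes $f$, and its maximum on $\mathcal S$ is $L(e_{l_s})+\delta_s$. Hence

$$(s+1)f(\alpha^{(s+1)})=sL(\alpha^{(s)})+L(e_{l_s})\ \ge\ s f(\alpha^{(s)})+f^*-\delta_s.$$

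Summation gives $sf(\alpha^{(s)})\ge sf^*-o(s)$. □

If $l_s$ indexes a largest component of some other vector $\hat g_s$, then

$$\delta_s\le2\|g_s-\hat g_s\|_\infty.\tag{6}$$

This settles the deterministic theorem of Futschik and Pflug. They assume a Lipschitz gradient, and their "convex" is to be read as "concave". The version below is also covered by Xu (2017).

**Theorem 1** *Let $f$ be concave on $\mathcal S$ with continuous gradient. Let $\alpha^{(1)}\in\mathcal S$ and $\alpha^{(s+1)}=(1-\frac1s)\alpha^{(s)}+\frac1se_{l_s}$, where $l_s$ indexes a largest component of $\nabla f(\alpha^{(s)})$. Then $f(\alpha^{(s)})\to\max_{\mathcal S}f$.*

**Proof.** By uniform continuity, $\nabla f(\alpha^{(s+1)})-\nabla f(\alpha^{(s)})\to0$. Shift the index by one and apply (6) and Lemma 2. □

**Remark 1** Theorem 1 does not cover $\gamma^\epsilon$ in general, even for known parameters. Take $k=3$, means $0,1,2$ and unit variances. If $\alpha\to e_3$ with $\alpha_2/(\alpha_1+\alpha_2)=\rho\in(0,1)$ fixed, then $t_2=\rho$, $t_3\to2$ and

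$$G(\alpha)\to\tfrac12\left(4+\rho^2,\ 1+(1-\rho)^2,\ 0\right).$$

The limit depends on $\rho$.

## 4 Sampling with estimated parameters

In the notation (5), and with unlimited budget, the rule of Futschik and Pflug reads as follows.

**Algorithm:**

1. *Observe every alternative $n_0\ge1$ times and put $s=kn_0$.*
2. *Let $m_j^{(s)}$ be the current counts and $\alpha^{(s)}=m^{(s)}/s$. Let $\hat\theta^{(s)}$ consist of the current sample means and sample standard deviations.*
3. *Observe an alternative $l_s$ at which $G(\alpha^{(s)};\hat\theta^{(s)})$ has a largest component.*
4. *Replace $s$ by $s+1$ and return to step 2.*

Step 3 requires positive variance estimates. For continuous distributions and $n_0\ge2$ they are positive almost surely. Otherwise a vanishing or undefined estimate may be replaced by any fixed positive number.

Define the random set $I$ and the corresponding face of the simplex by

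$$I=\{j:m_j^{(s)}\to\infty\},\qquad \mathcal S_I=\{\alpha\in\mathcal S:\alpha_j=0\text{ for all }j\notin I\}.$$

**Theorem 2** *For i.i.d. observations with finite positive variances, the algorithm satisfies*

$$\lim_{s\to\infty}\gamma^\epsilon(\alpha^{(s)})=\max_{\alpha\in\mathcal S_I}\gamma^\epsilon(\alpha)\qquad a.s.$$

*This remains true if $o(s)$ of the first $s$ choices in step 3 are replaced by arbitrary ones.*

**Proof.** Fix a path on which the mean and variance estimates of every stream converge to the true values as its sample size grows. Almost every path has this property. For $j\notin I$ the estimates used by the algorithm are eventually constant. Hence $\hat\theta^{(s)}$ converges to a parameter $\theta'$ with positive standard deviations, and $\theta'_j=\theta_j$ for $j\in I$. Put

$$f=\gamma^\epsilon(\,\cdot\,;\theta'),\qquad \hat g_s=G(\alpha^{(s)};\hat\theta^{(s)}),\qquad g_s=G(\alpha^{(s+1)};\theta').$$

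By Lemma 3 (iii), $g_s$ is a supergradient of $f$ at $\alpha^{(s+1)}$.

Each count grows by at most one per step, and either tends to infinity or is eventually constant. In both cases

$$\alpha_j^{(s+1)}/\alpha_j^{(s)}\to1.$$

So the weights $w_j$ that enter $\hat g_s$ and $g_s$ through (4) have ratios tending to one, while the means $F_j$ entering them have the common limits $F'_j$. The two versions of each weighted average in (4) therefore differ by $o(1)$, and so do the two versions of $t_i$. The same follows in turn for $c_i(t_i)$, $\gamma_i=\langle c_i(t_i),\alpha\rangle$, $Z$ and $G$, since all quantities stay bounded and the denominators $\sigma_j^2$ and $Z$ stay away from zero. Thus $g_s$ is bounded and $g_s-\hat g_s\to0$. By (6), $\delta_s\to0$ along the regular steps, and the replaced steps contribute $o(s)$ to the sum in Lemma 2. That lemma gives

$$f(\alpha^{(s)})\to\max_{\mathcal S}f.\tag{7}$$

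Every accumulation point of $\alpha^{(s)}$ lies in $\mathcal S_I$ and, by (7), maximizes $f$. On $\mathcal S_I$ we have $f=\gamma^\epsilon$, because (2) does not involve $\theta_j$ when $\alpha_j=0$. Hence the continuous function $\gamma^\epsilon$ equals $\max_{\mathcal S_I}\gamma^\epsilon$ at every accumulation point. Compactness of $\mathcal S$ completes the proof. □

**Corollary 1** *Under the assumptions of Theorem 2, and up to a null set, (1) holds exactly when $\mathcal S_I$ contains a maximizer of $\gamma^\epsilon$. In particular, it holds almost surely on the event that every alternative is sampled infinitely often.*

**Remark 2** To make this event certain, sample the alternatives in turn along any infinite set of times of density zero, such as the squares. No minimal frequency is required. Then (1) holds almost surely. Since $\gamma-\epsilon\log(k-1)\le\gamma^\epsilon\le\gamma$, it follows that

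$$\liminf_s\gamma(\alpha^{(s)})\ge\max_{\mathcal S}\gamma-\epsilon\log(k-1)\qquad a.s.$$

Like (1), this is a statement about the proportions, not about the expected costs of the adaptive procedure.

It remains to show that $\mathcal S_I$ cannot be replaced by $\mathcal S$ in Theorem 2.

**Proposition 1** *Let the observations be normal, $i^*$ unique, $n_0\ge2$ and $\epsilon>0$. The unmodified algorithm satisfies (1) with probability one if and only if $k=2$.*

**Proof.** Let $k=2$. Almost surely, no running mean of either stream equals the true mean of the other. If $I$ had only one element, we would thus have $F_1'\ne F_2'$. By Lemma 3 (iv), $f$ would vanish at both vertices of $\mathcal S$ and be positive between them. But $\alpha^{(s)}$ would converge to a vertex, contradicting (7). So $I=S$ almost surely.

Now let $k\ge3$. We first find an alternative that every maximizer uses. The $\gamma_i$ are concave, and $x\mapsto e^{-x/\epsilon}$ is decreasing and strictly convex. Hence any two minimizers of $Z$ give the same values $\gamma_i$, for otherwise $Z$ would be smaller at their midpoint. These values are not all zero, because $Z<k-1$ for positive $\alpha$. Choose $j\ne i^*$ for which the value is positive. By Lemma 3 (iv), every maximizer of $\gamma^\epsilon$ has $\alpha_j>0$. By Corollary 1 it suffices to show $\mathbf P\{j\notin I\}>0$.

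Choose $h\notin\{i^*,j\}$ and put $d=(F_h-F^*)/3>0$. For $K,M\ge1$ consider the following events.

- (a) All running means of stream $h$ exceed $F_h-d$, and all those of stream $i^*$ are below $F^*+d$.
- (b) For every $r\ne j$ and every sample size at least $n_0$, we have $|\hat F_r|\le K$ and $1/K\le\hat\sigma_r\le K$.
- (c) The initial sample of $j$ has $|\hat F_j|\le K$ and $\hat\sigma_j\ge M$.

A normal random walk with positive drift stays positive forever with positive probability. Indeed, the partial sums of the increments after the first are almost surely bounded below, and the first increment is independent of them and unbounded above. So (a) has positive probability. By the law of large numbers the probability of (b) tends to one as $K\to\infty$. Fix $K$ such that (a) and (b) hold together with positive probability. Event (c) is independent of them. It has positive probability for every $M$, since the mean and variance of a normal sample are independent and the variance is unbounded.

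Assume (a)–(c), and consider a step before which $j$ has received only its initial sample. Evaluate (4) and (5) at the current estimates. All $t_i$ lie in $[-K,K]$, so $\gamma_i\le4K^4$. The coefficient of $c_h(t_h)$ in $G$ is therefore at least $p=e^{-4K^4/\epsilon}/k$. By (a), at least one of $\hat F_h-t_h$ and $t_h-\hat F_{i^*}$ exceeds $d/2$. Consequently

$$\max(G_h,G_{i^*})\ge\frac{p\,d^2}{4K^2},\qquad G_j\le\frac{4K^2}{M^2}.$$

Fix $M$ so large that the second bound is smaller than the first. Then $j$ is not chosen at this step, and by induction it is never chosen. □

## 5 Appendix: Elementary facts about $\gamma_i$ and $\gamma^\epsilon$

Formula (4) is classical in isotonic regression; see Robertson, Wright and Dykstra (1988). We include its proof with those of the other facts used above.

**Lemma 3** *Let $\theta$ have positive standard deviations, and put $F^*=\min_jF_j$.*

*(i) The minimum in (2) is attained in $[F^*,F_i]$. Each $\gamma_i$ is concave in $\alpha$. Both $\gamma_i$ and $\gamma^\epsilon$ are continuous on $\mathcal S$.*

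*(ii) For positive $\alpha$, the minimizer in (2) is unique and given by (4).*

*(iii) For positive $\alpha$, $G(\alpha)$ is a supergradient of $\gamma^\epsilon$ at $\alpha$.*

*(iv) Let $i^*$ be unique and $i\ne i^*$. Then $\gamma_i(\alpha)>0$ for positive $\alpha$, and $\gamma_i(\alpha)=0$ if $\alpha_i=0$. Moreover $\gamma(\alpha)=0$ if any $\alpha_j=0$.*

**Proof.** (i) Every $c_{ij}$ is nonincreasing for $t\le F^*$ and nondecreasing for $t\ge F_i$. So $\gamma_i$ is a minimum of linear functions with bounded coefficients, and is therefore concave and continuous. Continuity of $\gamma^\epsilon$ follows from (5).

(ii) Half the derivative of $t\mapsto\langle c_i(t),\alpha\rangle$ equals

$$w_i(t-F_i)+\sum_{j\ne i}w_j(t-F_j)_+=\max_{J\ni i}\sum_{j\in J}w_j(t-F_j).$$

A maximum of finitely many strictly increasing affine functions changes sign exactly at the smallest of their zeros.

(iii) By (2), $\gamma_i(\beta)-\gamma_i(\alpha)\le\langle c_i(t_i),\beta-\alpha\rangle$ for all $\beta\in\mathcal S$. Let $F_b=F^*$ and $p_i=e^{-\gamma_i(\alpha)/\epsilon}/Z(\alpha)$, so that $\sum_{i\ne b}p_i=1$. By Jensen's inequality,

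$$\frac{Z(\beta)}{Z(\alpha)}\ge\sum_{i\ne b}p_i\,e^{-\langle c_i(t_i),\beta-\alpha\rangle/\epsilon}\ge e^{-\langle G(\alpha),\beta-\alpha\rangle/\epsilon}.$$

Now apply $-\epsilon\log$.

(iv) The components $c_{ii}(t)$ and $c_{ii^*}(t)$ cannot both vanish, which gives positivity. If $\alpha_i=0$, take $t=F^*$ in (2). If $\alpha_{i^*}=0$, take a second best alternative $i$ and $t=F_i$. □
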